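\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Can Linear Convergence of Decentralized Stochastic Minimax Optimization Be Proved Without an Augmented Potential Function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang et al.\ (2023) state linear convergence rates for two decentralized variance-reduced gradient descent ascent algorithms under the two-sided Polyak--{\L}ojasiewicz (PL) condition. Their analysis uses potential functions with eight and ten terms. We give one short, self-contained proof for both algorithms, in which no auxiliary term is added to the convergence metric. Over a whole stage, the gradient error is bounded by the movement of the averaged iterate, and the descent step already pays for that movement. The proof keeps the original assumptions, metric and complexity bounds, and allows all of the original learning rates. One correction is unavoidable. The original argument takes the gradient trackers to agree at the start of each stage, which its pseudocode does not ensure. We show that the rate is false without this agreement, and that one more averaging step per stage supplies it.
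\end{abstract}

\section{Introduction}
Adversarial training, distributionally robust learning and AUC maximization all lead to minimax problems. When $K$ workers hold $n$ samples each, the problem takes the form
\begin{equation}\label{eq_loss}
\min_{x\in\mathbb{R}^{d_x}}\max_{y\in\mathbb{R}^{d_y}} f(x,y)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(x,y),\qquad f^{(k)}\triangleq\frac1n\sum_{i=1}^n f_i^{(k)} .
\end{equation}
Worker $k$ knows only the functions $f_i^{(k)}$ and exchanges messages with its neighbors through a mixing matrix $W$.

\citet{zhang2023} proposed DSVRGDA-P and DSVRGDA-Z for Eq.~(\ref{eq_loss}) when $f$ is PL in both variables. Their main result (Theorems~1 and~2 there) is that each stage of either algorithm halves the optimality gap. The difficulty is that consensus errors, tracking errors and estimation errors feed into one another. Their approach attaches a tuned weight to each error, separately for $x$ and $y$, so that the total decreases at every iteration. This construction is carried out once for each algorithm.

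However, the theorems compare only the two ends of a stage, so a decrease at every iteration is more than they need. We therefore ask: \textit{Can the linear rate be obtained from the optimality gap alone, by one argument for both algorithms?}

\subsection{Contributions}
We show that it can. We measure each error sequence by its root sum of squares over a stage. Each recursion then becomes a linear inequality between numbers, and the feedback among the errors reduces to the single inequality~(\ref{eq_loop}).
\begin{itemize}
\item We prove a bound for one stage in which the gradient estimator enters through a single number. Both theorems follow by computing that number. The proof invokes no earlier lemma. In particular, it needs neither differentiability of $\max_y f(\cdot,y)$ nor the quadratic growth of PL functions.
\item We identify a gap in the original statement. Remark~1 of \citet{zhang2023} asserts that the trackers agree at the start of a stage, but the printed initialization sets them to the \emph{local} gradients. With that initialization the theorems fail on a quadratic with two workers. Our stage bound covers both initializations. For the printed one it implies their Proposition~1, and for the averaged one it gives their Theorems~1 and~2 and the resulting complexities, for arbitrarily heterogeneous data.
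\end{itemize}

\section{Related Works}
This section places the result and credits the ideas that the proof borrows.

\subsection{Minimax Optimization}
\citet{nouiehed2019} proved that $g=\max_y f(\cdot,y)$ is smooth under the PL condition, using quadratic growth \citep{karimi2016} and stability of the maximizers. \citet{yang2020} showed that $g$ inherits the PL condition and introduced the metric used below. Our Lemma~\ref{lem_g} is a direct substitute for these facts. It starts from the PL upper bound on $g$, which \citet{rankawat2026} also use, there to build a computable Lyapunov function. \citet{chen2022} obtained a linear rate on a single machine by telescoping the metric over a stage and restarting from a random iterate. We follow this outer scheme. Our one-step variance identities are the standard ones for PAGE \citep{li2021page} and ZeroSARAH \citep{li2021zero}.

\subsection{Decentralized Optimization}
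Bounding the accumulated errors of gradient tracking by one another is an established technique in minimization. It appears with sums of squares in \citet{xu2015} and as a small-gain argument in \citet{nedic2017}, and \citet{xin2022} use accumulated errors together with variance reduction. Our Lemma~\ref{lem_net} adapts this technique.

For PL minimization, \citet{bai2024} use a four-term potential function and several mixing rounds per iteration. \citet{chen2024} do likewise for nonconvex-strongly-concave problems. Their descent lemma retains a negative movement term, as our Lemma~\ref{lem_step} does, and their algorithm mixes the initial trackers. \citet{kuruzov2022} treat two-sided PL problems by multi-step descent ascent with a consensus subroutine. These results concern other algorithms and do not imply the theorems considered here.

The only earlier analysis of DSVRGDA that we know is that of \citet{zhang2023}. Its arXiv version gives the potential functions and the resulting propositions without the supporting calculations, and our comparisons refer to that version.

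\section{Preliminaries}
We write $z=(x,y)$ and work under the assumptions of \citet{zhang2023}.

\begin{definition}
A differentiable function $F$ is $\mu$-PL, for $\mu>0$, if $\|\nabla F\|^2\ge2\mu(F-\min F)$ everywhere.
\end{definition}

\begin{assumption}\label{as_pl}
For all $x$ and $y$, the functions $f(\cdot,y)$ and $-f(x,\cdot)$ are $\mu$-PL.
\end{assumption}
\begin{assumption}
Every $\nabla f_i^{(k)}$ is $L$-Lipschitz in $z$.
\end{assumption}
\begin{assumption}
$W$ is symmetric and doubly stochastic, and the second largest modulus $\lambda$ of its eigenvalues is less than $1$.
\end{assumption}
\begin{assumption}\label{as_saddle}
$f$ has a saddle point $(x_*,y_*)$, and every $f(\cdot,y)$ and $-f(x,\cdot)$ attains its minimum.
\end{assumption}

Let $g(x)=\max_y f(x,y)$, which is minimized at $x_*$. Let $D$ be the diameter of the communication graph and $\kappa=L/\mu$. We take $\kappa\ge1$, since otherwise $f$ is constant.

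A \emph{stack} $A=(A^{(1)},\dots,A^{(K)})$ holds one vector per worker. We set
\[
\bar A=\frac1K\sum_k A^{(k)},\qquad A^\perp=(A^{(k)}-\bar A)_k,\qquad \|A\|^2=\frac1K\sum_k\|A^{(k)}\|^2=\|\bar A\|^2+\|A^\perp\|^2 .
\]
The mixing step $(WA)^{(k)}=\sum_j w_{kj}A^{(j)}$ preserves the mean and satisfies $\|(WA)^\perp\|\le\lambda\|A^\perp\|$.

\section{Decentralized Minimax Optimization Algorithms}
Algorithm~\ref{alg} gives the common form of the two methods.\footnote{We correct two evident misprints in the original pseudocode: the tracking step mixes the \emph{neighbors'} trackers, and DSVRGDA-Z \emph{ascends} in $y$. The quantities with index $R$ do not affect the output and are included for uniform notation.} The stacks $Z_r$, $G_r$ and $U_r$ hold the iterates, gradient estimators and trackers of the current stage, each with an $x$-block and a $y$-block. We write $\nabla F(Z)=(\nabla f^{(k)}(Z^{(k)}))_k$. The map $H(u,v)=(\eta_xu,-\eta_yv)$ applies the learning rates on each worker, so it commutes with $W$.

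\begin{algorithm}[h]
\caption{DSVRGDA}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\tilde z_0$, $\eta_x>0$, $\eta_y>0$.
\FOR{$s=0,\dots,S-1$}
\STATE $Z_0^{(k)}=\tilde z_s$ for all $k$, and $G_0=\nabla F(Z_0)$.
\STATE Local start: $U_0=G_0$. \quad Averaged start: $U_0^{(k)}=\bar G_0$ for all $k$ ($D$ rounds).
\FOR{$r=1,\dots,R$}
\STATE $Z_r=WZ_{r-1}-HU_{r-1}$.
\STATE Compute $G_r$ by Eq.~(\ref{eq_page}) or Eq.~(\ref{eq_zero}).
\STATE $U_r=WU_{r-1}+G_r-G_{r-1}$.
\ENDFOR
\STATE $\tilde z_{s+1}=\bar Z_r$ for an independent uniform $r\in\{0,\dots,R-1\}$ ($D$ rounds).
\ENDFOR
\end{algorithmic}
\end{algorithm}

The local start is the one printed by \citet{zhang2023}. The averaged start enforces the identity $U_0^\perp=0$ on which their argument relies. It uses the same averaging routine that they apply to the iterates.

We describe the estimators on one worker and drop the superscript $k$. Let $z_r$ be its iterate and $\gamma_r(i)=\nabla f_i(z_r)-\nabla f_i(z_{r-1})$. Let $\mathcal B_r$ be a fresh uniform mini-batch of size $b$, drawn with or without replacement.

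\subsection{DSVRGDA-P}
This method uses the PAGE estimator with a parameter $p\in(0,1]$:
\begin{equation}\label{eq_page}
G_r=\begin{cases}\frac1n\sum_{i=1}^n\nabla f_i(z_r)&\text{with probability }p,\\[2pt]
G_{r-1}+\frac1b\sum_{i\in\mathcal B_r}\gamma_r(i)&\text{with probability }1-p.\end{cases}
\end{equation}

\subsection{DSVRGDA-Z}
This method uses the ZeroSARAH estimator. As in the original theorem, the first batch of a stage is the full local data set. A table starts from $t_0(i)=\nabla f_i(z_0)$. It is updated by $t_r(i)=\nabla f_i(z_r)$ for $i\in\mathcal B_r$ and $t_r(i)=t_{r-1}(i)$ otherwise. With the table error $\tau_r(i)=\nabla f_i(z_r)-t_r(i)$, the estimator is
\begin{equation}\label{eq_zero}
G_r=(1-\rho)G_{r-1}+\frac\rho n\sum_{i=1}^n t_{r-1}(i)+\frac1b\sum_{i\in\mathcal B_r}\big(\gamma_r(i)+\rho\,\tau_{r-1}(i)\big).
\end{equation}

\section{Convergence Rate}\label{sec_rate}
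This section states the results, and Appendix~\ref{app} proves them in full. With $c_0=16\kappa^2$ and $\theta=c_0\eta_x/\eta_y$, the metric of \citet{zhang2023} is
\[
\M_s=\E\,\Phi(\tilde z_s),\qquad \Phi(x,y)=g(x)-g(x_*)+\theta\big(g(x)-f(x,y)\big)\ge0 .
\]
For a random sequence $A=(A_0,\dots,A_R)$ of vectors or stacks, define the \emph{stage norm} and the increments by
\[
\tn A=\Big(\sum_{r=0}^R\E\|A_r\|^2\Big)^{1/2},\qquad \Delta A_0=0,\quad\Delta A_r=A_r-A_{r-1}.
\]
Let $N_r=G_r-\nabla F(Z_r)$ be the estimation error. We say that the estimator has \emph{gain} $\sigma$ if, in every stage,
\begin{equation}\label{eq_gain}
\tn N\le\sigma L\,\tn{\Delta Z}.
\end{equation}

\begin{proposition}\label{prop_stage}
Suppose that Assumptions~\ref{as_pl}--\ref{as_saddle} hold, that the estimator has gain $\sigma$, and that
\begin{equation}\label{eq_rates}
\eta_x\le\frac{\eta_y}{10c_0},\qquad \eta_y\le\frac{(1-\lambda)^2}{4(1+2\sigma)L}.
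\end{equation}
Let $\mathcal H_s=\E\|HU_0^\perp\|^2$ in stage $s$. Then, for either start and every $R\ge1$,
\[
\M_{s+1}\le\frac1{\mu\eta_xR}\Big(\M_s+\frac{\theta(1-\lambda)}{4\eta_y}\,\mathcal H_s\Big).
\]
\end{proposition}

\begin{remark}
The averaged start always has $\mathcal H_s=0$. The local start has $\mathcal H_s=0$ when the local gradients agree at $\tilde z_s$, for example when all $f^{(k)}$ coincide. Computing full local gradients gives $N_0=0$, but it does not give $U_0^\perp=0$.
\end{remark}

\subsection{Convergence Rate of DSVRGDA-P}
\begin{proposition}\label{prop_p}
The estimator in Eq.~(\ref{eq_page}) has gain $\sigma=\sqrt{(1-p)/(pb)}$.
\end{proposition}

\begin{theorem}\label{thm_p}
Under Assumptions~\ref{as_pl}--\ref{as_saddle}, let
\[
\eta_y\le\frac{(1-\lambda)^2}{9L\sqrt{1+(1-p)/(pb)}},\qquad\eta_x\le\frac{\eta_y}{10c_0},\qquad R\ge\frac2{\mu\eta_x}.
\]
Then DSVRGDA-P with the averaged start satisfies $\M_{s+1}\le\frac12\M_s$ for all $s$.
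\end{theorem}

\begin{remark}
\citet{zhang2023} take $\eta_x=\eta_y/(10c_0)$ and $R=4/(\mu\eta_x)$, and one of their conditions is the above bound on $\eta_y$ with $11$ in place of $9$. All of their parameter choices are therefore covered. Moreover, the extra term in Proposition~\ref{prop_stage} weights the two blocks of $U_0^\perp$ by at most $(1-\lambda)\eta_x$ and $(1-\lambda)c_0\eta_x$, which are their $c_3$ and $c_4$. Hence their Proposition~1 also follows, for the local start as printed.
\end{remark}

\subsection{Convergence Rate of DSVRGDA-Z}
\begin{proposition}\label{prop_z}
If $\sqrt n\le b\le n$ and $\rho=b/(2n)$, the estimator in Eq.~(\ref{eq_zero}) has gain $\sigma=3\sqrt2$.
\end{proposition}

\begin{theorem}\label{thm_z}
Under Assumptions~\ref{as_pl}--\ref{as_saddle}, let $\sqrt n\le b\le n$, $\rho=b/(2n)$ and
\[
\eta_y\le\frac{(1-\lambda)^2}{38L},\qquad\eta_x\le\frac{\eta_y}{10c_0},\qquad R\ge\frac2{\mu\eta_x}.
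\]
Then DSVRGDA-Z with the averaged start satisfies $\M_{s+1}\le\frac12\M_s$ for all $s$.
\end{theorem}

At $b=\sqrt n$, the original condition has $\sqrt{1496}>38$ in place of $38$, so the original parameters are again covered. The additional averaging step leaves the complexity bounds unchanged.

\begin{corollary}\label{cor}
Take $b=\lceil\sqrt n\rceil$, $p=b/(n+b)$, the largest learning rates allowed above, and $R=\lceil4/(\mu\eta_x)\rceil$. With the averaged start, both algorithms reach $\E[g(\tilde x_S)-g(x_*)]\le\epsilon$ and $\E[g(\tilde x_S)-f(\tilde x_S,\tilde y_S)]\le10\epsilon$. Their iteration, expected per-worker sample, and communication complexities are respectively
\[
O\Big(\frac{\kappa^3}{(1-\lambda)^2}\log\frac1\epsilon\Big),\qquad
O\Big(\Big(n+\frac{\sqrt n\,\kappa^3}{(1-\lambda)^2}\Big)\log\frac1\epsilon\Big),\qquad
O\Big(\Big(D+\frac{\kappa^3}{(1-\lambda)^2}\Big)\log\frac1\epsilon\Big).
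\]
\end{corollary}

\section{Counterexample for the Local Start}
We now show that Theorems~\ref{thm_p} and~\ref{thm_z} are false with the local start. Take $K=2$, $n=b=1$, all $w_{kj}=1/2$, and
\[
f^{(1)}(x,y)=x^2+x-\tfrac12y^2,\qquad f^{(2)}(x,y)=-x-\tfrac12y^2 .
\]
Then $f=\frac12(x^2-y^2)$ and $g=\frac12x^2$. The assumptions hold with $\mu=1$, $L=2$ and $\lambda=0$, and both estimators are exact.

Let $\eta=\eta_x\in(0,1]$ and $R\ge3$, and let a stage begin at any common point $\bar x_0$. The first step gives $\bar x_1=(1-\eta)\bar x_0$ and $x_1^{(1)}=(1-2\eta)\bar x_0-\eta$. The $x$-block of $\bar U_1=\bar G_1$ equals $x_1^{(1)}$, so
\[
\bar x_2=(1-2\eta+2\eta^2)\,\bar x_0+\eta^2 .
\]
Thus $|\bar x_0|+|\bar x_2|\ge\eta^2$, and so $g(\bar x_0)+g(\bar x_2)\ge\eta^4/4$. Each index is selected with probability $1/R$. Hence $\M_{s+1}\ge\eta^4/(4R)$ for every $s$, and $\M_s$ does not even tend to zero.

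\section{Conclusion}
The linear rates of DSVRGDA-P and DSVRGDA-Z follow from one inexact descent inequality and one comparison of stage norms. The same proof applies to any estimator that satisfies Eq.~(\ref{eq_gain}). It also shows what a restart must do on heterogeneous data: if the trackers are reset, their disagreement has to be removed along with that of the iterates.

\appendix
\section{Proofs}\label{app}
Every random variable below takes finitely many values, so all stage norms are finite. We use the triangle inequality for $\tn\cdot$, its consequence $\tn{\Delta A}\le2\tn A$, and one summation rule. For $0\le q<1$ and nonnegative numbers $\alpha_0,\dots,\alpha_R$ and $\beta_1,\dots,\beta_R$,
\begin{equation}\label{eq_sum}
\alpha_r\le q\alpha_{r-1}+\beta_r\quad(1\le r\le R)\qquad\Longrightarrow\qquad
\|\alpha\|_2\le\frac{\alpha_0}{\sqrt{1-q}}+\frac{\|\beta\|_2}{1-q}.
\end{equation}
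Indeed, convexity gives $\alpha_r^2\le q\alpha_{r-1}^2+\beta_r^2/(1-q)$, and summing gives $(1-q)\|\alpha\|_2^2\le\alpha_0^2+\|\beta\|_2^2/(1-q)$. We apply this rule to root mean squares $\alpha_r=(\E\|A_r\|^2)^{1/2}$, for which $\|\alpha\|_2=\tn A$.

\subsection{Proof of Proposition~\ref{prop_stage}}
The first two lemmas involve neither the network nor randomness.

\begin{lemma}\label{lem_g}
Fix $z=(x,y)$ and any maximizer $\hat y$ of $f(x,\cdot)$. Put $a=\nabla_xf(x,\hat y)$, $d=a-\nabla_xf(z)$ and $\delta=g(x)-f(z)$. Then, for all $\xi$,
\[
g(x+\xi)\le g(x)+\langle a,\xi\rangle+\kappa L\|\xi\|^2,\qquad
\|a\|^2\ge2\mu\big(g(x)-g(x_*)\big),\qquad
\|d\|^2\le6\kappa^2\mu\delta .
\]
\end{lemma}
\begin{proof}
Since $\nabla_yf(x,\hat y)=0$, we have $\|\nabla_yf(x+\xi,\hat y)\|\le L\|\xi\|$. The PL condition in $y$ and smoothness then give the first claim:
\[
g(x+\xi)\le f(x+\xi,\hat y)+\frac{L^2}{2\mu}\|\xi\|^2\le g(x)+\langle a,\xi\rangle+\frac{L+\kappa L}2\|\xi\|^2 .
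\]
The second claim is the PL condition for $f(\cdot,\hat y)$, because $\min f(\cdot,\hat y)\le f(x_*,\hat y)\le g(x_*)$. For the third, the first claim and smoothness give
\[
0\le g(x+\xi)-f(x+\xi,y)\le\delta+\langle d,\xi\rangle+\tfrac32\kappa L\|\xi\|^2 ,
\]
and we take $\xi=-d/(3\kappa L)$.
\end{proof}

\begin{lemma}\label{lem_step}
Let $\eta_x\le\eta_y/(10c_0)$ and $\eta_y\le1/(2L)$. For any $z$ and $e=(e_x,e_y)$, the point $z^+=z-H(\nabla f(z)+e)$ satisfies
\[
\Phi(z^+)\le(1-\mu\eta_x)\Phi(z)+\frac\theta{2\eta_y}\Big(\eta_y^2\|e\|^2-\frac12\|z^+-z\|^2\Big).
\]
\end{lemma}
\begin{proof}
Write $(u,v)=\nabla f(z)+e$, so that $z^+=(x-\eta_xu,\,y+\eta_yv)$. The hypotheses give $\theta\le\frac1{10}$ and $(1+\theta)\kappa L\eta_x\le\frac15$. Since $\Phi=(1+\theta)g-\theta f-g(x_*)$, Lemma~\ref{lem_g} and the smoothness of $f$ give
\[
\Phi(z^+)-\Phi(z)\le\eta_x\Big(\frac15\|u\|^2-\langle a+\theta d,u\rangle\Big)-\theta\eta_y\langle\nabla_yf(z),v\rangle+\frac\theta{4\eta_y}\|z^+-z\|^2 .
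\]
We have $u-a=e_x-d$, and $\|\nabla_yf(z)\|^2\ge2\mu\delta$ by the PL condition. The three inner products therefore satisfy
\begin{align*}
-\langle a,u\rangle&=\tfrac12\big(\|e_x-d\|^2-\|a\|^2-\|u\|^2\big)\le\|e_x\|^2+\|d\|^2-\tfrac12\|a\|^2-\tfrac12\|u\|^2,\\
-\theta\langle d,u\rangle&\le\|d\|^2+\tfrac1{20}\|u\|^2,\\
-\langle\nabla_yf(z),v\rangle&=\tfrac12\big(\|e_y\|^2-\|\nabla_yf(z)\|^2-\|v\|^2\big)\le\tfrac12\|e_y\|^2-\mu\delta-\tfrac12\|v\|^2 .
\end{align*}
Substituting,
\begin{align*}
\Phi(z^+)-\Phi(z)\le{}&-\Big[\frac{\eta_x}2\|a\|^2+\theta\eta_y\mu\delta-2\eta_x\|d\|^2\Big]+\Big[\eta_x\|e_x\|^2+\frac{\theta\eta_y}2\|e_y\|^2\Big]\\
&-\Big[\frac{\eta_x}4\|u\|^2+\frac{\theta\eta_y}2\|v\|^2\Big]+\frac\theta{4\eta_y}\|z^+-z\|^2 .
\end{align*}
Recall that $\theta\eta_y=16\kappa^2\eta_x$. By Lemma~\ref{lem_g}, the first bracket is at least $\mu\eta_x(g(x)-g(x_*)+4\kappa^2\delta)\ge\mu\eta_x\Phi(z)$. The second is at most $\frac{\theta\eta_y}2\|e\|^2$. The third is at least $\frac\theta{2\eta_y}\|z^+-z\|^2$, because $\frac1{4\eta_x}\ge\frac\theta{2\eta_y}$.
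\end{proof}

Under either start $\bar U_0=\bar G_0$, and so $\bar U_r=\bar G_r$ for all $r$. The averaged iterate thus takes exactly the step of Lemma~\ref{lem_step}:
\begin{equation}\label{eq_mean}
\bar Z_{r+1}=\bar Z_r-H\big(\nabla f(\bar Z_r)+e_r\big),\qquad e_r=\bar G_r-\nabla f(\bar Z_r),\qquad\|e_r\|\le\|N_r\|+L\|Z_r^\perp\| .
\end{equation}
It remains to bound the error by the movement $m=\tn{\Delta\bar Z}$.

\begin{lemma}\label{lem_net}
Under Eqs.~(\ref{eq_gain}) and~(\ref{eq_rates}), $\ \eta_y\tn e\le\frac14m+\frac12\sqrt{(1-\lambda)\mathcal H_s}$.
\end{lemma}
\begin{proof}
Put $\ell=(1+2\sigma)L$ and $h=\sqrt{\mathcal H_s/(1-\lambda)^3}$. From $G=\nabla F(Z)+N$ we get
\[
\tn{\Delta G}\le L\tn{\Delta Z}+2\tn N\le\ell\,\tn{\Delta Z}.
\]
Since $H$ has operator norm $\eta_y$, the two updates of Algorithm~\ref{alg} give
\[
\|Z_r^\perp\|\le\lambda\|Z_{r-1}^\perp\|+\|HU_{r-1}^\perp\|,\qquad
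\|HU_r^\perp\|\le\lambda\|HU_{r-1}^\perp\|+\eta_y\|\Delta G_r\| .
\]
The same inequalities hold for root mean squares. Apply Eq.~(\ref{eq_sum}) to both, using $Z_0^\perp=0$ and $\eta_y\ell\le(1-\lambda)^2/4$:
\begin{equation}\label{eq_loop}
\tn{Z^\perp}\le\frac{\tn{HU^\perp}}{1-\lambda}\le h+\frac{\eta_y\tn{\Delta G}}{(1-\lambda)^2}\le h+\frac14\tn{\Delta Z}\le h+\frac14\big(m+2\tn{Z^\perp}\big).
\end{equation}
Hence $\tn{Z^\perp}\le\frac12m+2h$ and $\tn{\Delta Z}\le m+2\tn{Z^\perp}\le2m+4h$. By Eqs.~(\ref{eq_mean}) and~(\ref{eq_gain}),
\[
\tn e\le\sigma L(2m+4h)+L\big(\tfrac12m+2h\big)\le\ell\,(m+2h).
\]
Multiply by $\eta_y$ and use $\eta_y\ell\le(1-\lambda)^2/4$ once more.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_stage}]
Apply Lemma~\ref{lem_step} to Eq.~(\ref{eq_mean}), take expectations, and sum over $r=0,\dots,R-1$. Since $\bar Z_0=\tilde z_s$ and $\Phi(\bar Z_R)\ge0$,
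\[
\mu\eta_xR\,\M_{s+1}=\mu\eta_x\sum_{r=0}^{R-1}\E\,\Phi(\bar Z_r)\le\M_s+\frac\theta{2\eta_y}\Big(\eta_y^2\tn e^2-\frac12m^2\Big).
\]
By Lemma~\ref{lem_net}, $\eta_y^2\tn e^2\le\frac18m^2+\frac12(1-\lambda)\mathcal H_s$, and the claim follows.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop_p} and~\ref{prop_z}}
For the arrays $\gamma_r$ and $\tau_r$, let $\|\cdot\|^2$ denote the mean square over workers and samples, and set $\gamma_0=0$. Then $\tn\gamma\le L\tn{\Delta Z}$, $N_0=0$ and $\tau_0=0$. The mini-batch mean of fixed vectors $v_1,\dots,v_n$ is unbiased and has variance at most $\frac1{bn}\sum_i\|v_i\|^2$. We use this conditionally on the past, which determines $Z_r$, $\gamma_r$, $N_{r-1}$ and $\tau_{r-1}$.

\begin{proof}[Proof of Proposition~\ref{prop_p}]
On each worker, $N_r$ is zero with probability $p$. Otherwise it is $N_{r-1}$ plus the centered mini-batch mean of $\gamma_r$. Hence
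\[
\E\|N_r\|^2\le(1-p)\Big(\E\|N_{r-1}\|^2+\frac1b\E\|\gamma_r\|^2\Big).
\]
Summing over $r$ gives $p\tn N^2\le\frac{1-p}bL^2\tn{\Delta Z}^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_z}]
On each worker, $\tau_r(i)=\mathbf 1\{i\notin\mathcal B_r\}\,(\tau_{r-1}(i)+\gamma_r(i))$. Since $\rho\le\frac12$, we have $\Pr(i\notin\mathcal B_r)\le\exp(-b/n)=\exp(-2\rho)\le(1-\rho/2)^2$. So Eq.~(\ref{eq_sum}) applies with $q=1-\rho/2$ and gives $\rho\tn\tau\le2\tn\gamma$.

By Eq.~(\ref{eq_zero}), $N_r$ is $(1-\rho)N_{r-1}$ plus the centered mini-batch mean of $\gamma_r+\rho\tau_{r-1}$. Hence
\[
\E\|N_r\|^2\le(1-\rho)\E\|N_{r-1}\|^2+\frac1b\E\|\gamma_r+\rho\tau_{r-1}\|^2 .
\]
Summing over $r$ gives $\sqrt{\rho b}\,\tn N\le\tn\gamma+\rho\tn\tau\le3L\tn{\Delta Z}$. Finally, $\rho b=b^2/(2n)\ge\frac12$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm_p} and~\ref{thm_z} and Corollary~\ref{cor}}
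For DSVRGDA-P, the Cauchy--Schwarz inequality gives $4(1+2\sigma)\le4\sqrt5\sqrt{1+\sigma^2}<9\sqrt{1+\sigma^2}$. For DSVRGDA-Z, $4(1+2\sigma)=4+24\sqrt2<38$. Thus Eq.~(\ref{eq_rates}) holds in both theorems. The averaged start has $\mathcal H_s=0$, so Proposition~\ref{prop_stage} gives
\[
\M_{s+1}\le\frac{\M_s}{\mu\eta_xR}\le\frac12\M_s .
\]

In the corollary, $(1-p)/(pb)=n/b^2\le1$ and $\theta=\frac1{10}$. Hence $R=O(\kappa^3/(1-\lambda)^2)$, and any $S\ge\log_2(\M_0/\epsilon)$ gives $\M_S\le\epsilon$, which implies both accuracy bounds. A stage uses at most $R+2D$ communication rounds. Since $pn\le b$, it also uses at most $n+3bR$ component gradients per worker in expectation. \qed

\end{document}
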